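# Constrained Stabilization on the $n$-Sphere with Moving Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkane and Dimarogonas reduced stabilization on the $n$-sphere among static conic constraints to navigation in a Euclidean sphere world. We extend this reduction, for fully actuated first-order systems, to a moving target and $N$ cones that move and change aperture. We assume that positions and velocities are measured, and that apertures and separations stay above a known margin $\delta$. If $n\ge3$, or if $n=2$ and $N\le2$, an explicit causal change of coordinates makes the problem static. Its distortion is bounded for all time by a polynomial in $N/\delta$ that does not depend on $n$. Every static Euclidean controller then yields a safe tracking law with the corresponding region of attraction and an input bound affine in the speed of the cones and target. On the 2-sphere with $N\ge3$, a time-uniform reduction exists if and only if the braid traced by the cones stays bounded, and a single periodically moving cone can force exponential distortion.

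**Keywords:** Constrained control; unit $n$-sphere; moving conic constraints; Euclidean sphere world; braids.

## 1 Introduction

Pointing directions and unit quaternions evolve on spheres, and they must often stay out of cones, for example around bright celestial bodies. Berkane and Dimarogonas (2021, Theorem 1) showed that, for static disjoint cones, the stereographic projection converts any controller for a Euclidean sphere world into a controller on $\mathbb S^n$. Invariance, stability, the region of attraction and boundedness of the input all carry over. Sawant and Tayebi (2025, 2026) later designed feedback laws for static star-shaped constraints, for first- and second-order systems.

In applications, however, the cones and the target usually move. On $\mathbb S^2$, Hu et al. (2019) use potential functions for moving cones of constant aperture, and Santos et al. (2026) enforce a soft version of one time-varying cone. In $\mathbb R^n$, Narayanan et al. (2024) use density functions when either the obstacles or the target move. Each of these works analyzes one particular controller. The closest controller-independent result is due to Farber et al. (2006), who reduce moving point obstacles to stationary ones on a finite time interval; see also Farber et al. (2025). That reduction is topological and gives no time-uniform bound. The natural way to realize it is to drag the coordinates along with the obstacles. This stirs the free space, and stirring can stretch it exponentially (Boyland et al., 2000), which destroys the input bound.

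In this work we determine when the stretching can be avoided. For fully actuated first-order systems and measured motions with a uniform margin, we prove the following.

- If $n\ge3$ or $N\le2$, all the conclusions of the static theorem extend to every such motion, with a polynomial, dimension-free constant (Theorem 1).
- If $n=2$ and $N\ge3$, safety and stability still carry over, but a time-uniform reduction exists exactly for the motions with bounded braiding (Theorem 2). For other motions the input bound can fail (Section 4).
- Even for a fixed target, the reduction needs memory when the margin is small, unless $N=1$, or $N=2$ and $n\in\{2,4,8\}$ (Proposition 1).

The main new ingredient is an auxiliary axis that dodges all the lines joining two obstacles (Lemma 2). Along this axis the obstacles can be put in a standard position without accumulating distortion. Shrinking obstacles radially goes back to Rimon and Koditschek (1992) and Loizou (2017). Sorting along a generic direction is common in topological motion planning (Farber and Weinberger, 2022), and moving finitely many points by shears is classical (Rosay and Rudin, 1988).

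**Notation.** $e_k$ is the $k$-th coordinate vector, $B(c,r)$ is an open Euclidean ball, and $\mathbf d(x,y)=\arccos(x^\top y)$. Linear maps carry the operator norm, $D$ is the differential with respect to the state, and $A^+$ is the Moore–Penrose inverse. We fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1/2]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le4$.

## 2 Problem Formulation

Let $n\ge2$ and consider
$$\dot x=\Pi(x)u,\qquad x\in\mathbb S^n,\ u\in\mathbb R^m,\tag{1}$$
where $\Pi$ is smooth and $\operatorname{Im}\Pi(x)\subseteq\mathsf T_x\mathbb S^n$. The constraint zones and the free space are
$$\mathcal O_i(t)=\{x:\mathbf d(x,a_i(t))<\theta_i(t)\},\quad i=0,\dots,N-1,\qquad \mathcal M(t)=\mathbb S^n\setminus\bigcup_i\mathcal O_i(t).$$
The target is $x_d(t)$. We call $q=(x_d,(a_i,\theta_i)_i)$ the *configuration* and $t\mapsto q(t)$, $t\ge0$, the *motion*.

**Assumption 1.**

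1. $\Pi$ has rank $n$ on the closure of $\bigcup_t\mathcal M(t)$.
2. The motion is $C^1$. For a known $\delta\in(0,1]$, all $t$ and all $i\ne j$,
$$\delta\le\theta_i<\pi/2,\qquad \mathbf d(a_i,a_j)\ge\theta_i+\theta_j+\delta,\qquad \mathbf d(x_d,a_i)\ge\theta_i+\delta.$$
3. $a_0(0)=e_{n+1}$.

By item 1, $\Pi^+$ is continuous on a compact set containing every $\mathcal M(t)$. Let $\bar\pi$ be the maximum of $\|\Pi^+\|$ on this set. Item 3 only fixes coordinates. Any static problem of Berkane and Dimarogonas (2021) with $n\ge2$ satisfies Assumption 1 for some $\delta$. The speed and the length of the motion are
$$\nu(t)=\max_i\{\|\dot x_d\|,\|\dot a_i\|,|\dot\theta_i|\},\qquad \Lambda(t)=\int_0^t\nu(s)\,ds.$$
A quantity is *causal* if its value at time $t$ depends only on $q(s)$ and $\dot q(s)$ for $s\le t$.

**Problem 1.** Find a causal law $u=\kappa(t,x)$ under which all solutions starting in $\mathcal M(t_0)$ are forward complete and satisfy $x(t)\in\mathcal M(t)$, and the trajectory $x_d(\cdot)$ is asymptotically (or exponentially) stable, uniformly in $t_0$.

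## 3 Main Results

Let $J_n=[I_n\ \ 0]$ and let $\psi(x)=J_nx/(1-e_{n+1}^\top x)$ be the stereographic projection. Its inverse is conformal with factor $2/(1+\|y\|^2)$ at $y$, and $\|\psi(x)\|=\cot(\mathbf d(x,e_{n+1})/2)$. We use three facts from Berkane and Dimarogonas (2021, Lemmas 1 and 2). First,
$$\|\psi(x)-\psi(x')\|^2=\frac{\|x-x'\|^2}{(1-e_{n+1}^\top x)(1-e_{n+1}^\top x')}.\tag{2}$$
Second, a cone with axis $a$ and half-angle $\theta$ whose closure misses $e_{n+1}$ is mapped onto
$$B\big(J_na/\Delta,\ \sin\theta/\Delta\big),\qquad \Delta=\cos\theta-e_{n+1}^\top a.\tag{3}$$
Third, $\psi(\mathcal M(0))$ is a *Euclidean sphere world*, that is, a closed ball minus open balls whose closures are disjoint and lie in its interior. Its outer radius is $\cot(\theta_0(0)/2)\le2/\delta$.

Let $f_t$ be a family of smooth diffeomorphisms that is jointly $C^1$ in time and state. We call it *uniform* if, for some constant $C$ and all $t$,
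$$\|Df_t\|\le C,\qquad\|Df_t^{-1}\|\le C,\qquad\|\partial_tf_t\|\le C\nu(t).$$
The letter $K$ denotes a quantity bounded by $(cN/\delta)^c$ for an absolute constant $c$. Its value may change from line to line. A family is *tame* if it is uniform with $C=K$. By the chain rule, inverses and compositions of a fixed number of tame families are tame.

We begin by sending the target to infinity. Define $R(t)\in\mathrm{SO}(n+1)$ by
$$\dot R=(\dot x_dx_d^\top-x_d\dot x_d^\top)R,\qquad R(0)e_{n+1}=x_d(0).$$
The curves $Re_{n+1}$ and $x_d$ solve the same linear equation, so they coincide. Also $\|\dot R\|\le\nu$. Put $\psi_t(x)=\psi(R(t)^\top x)$.

**Lemma 1.** *The sets $\psi_t(\mathcal O_i(t))$ are balls $B(c_i(t),r_i(t))$ with*
$$r_i\ge\delta/2,\qquad \|c_i\|+r_i\le2/\delta,\qquad \|c_i-c_j\|\ge r_i+r_j+\delta/2,\qquad \|\dot c_i\|,|\dot r_i|\le K\nu.$$

**Proof.** Apply (3) with $a=R^\top a_i$. Its denominator satisfies
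$$\Delta\ge\cos\theta_i-\cos(\theta_i+\delta)\ge2\sin^2(\delta/2)\ge\delta^2/5.$$
Differentiating (3) gives the last bound. The map $\psi_t^{-1}$ is 2-Lipschitz, while the cones have diameter at least $2\delta$ and mutual distance at least $\delta$. This gives the first and third bounds. The second follows from $\cot(\delta/2)\le2/\delta$. ∎

The next lemma is the only step of the construction that needs $n\ge3$.

**Lemma 2.** *Let $n\ge3$, let $b_1,\dots,b_P$ be $C^1$ curves of unit vectors in $\mathbb R^n$, and put $\sigma=\sin(\pi/(2P+2))$. There is a causal $C^1$ curve $S(t)\in\mathrm{SO}(n)$ such that, for all $t$ and $l$,*
$$\operatorname{dist}\big(b_l(t),\mathbb RS(t)e_n\big)\ge\sigma^2/4,\qquad\|\dot S\|\le8\pi\sigma^{-2}\max_j\|\dot b_j\|.$$

**Proof.** Take $P+1$ equally spaced lines through the origin in a plane of $\mathbb R^n$. Any two of them form an angle of at least $\pi/(P+1)$. A nonzero vector therefore makes an angle smaller than $\pi/(2P+2)$ with at most one of them. Hence, for any $v_1,\dots,v_P\in\mathbb R^n$, one of these lines $\mathbb Rf$, with $\|f\|=1$, satisfies
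$$\operatorname{dist}(v_l,\mathbb Rf)\ge\sigma\|v_l\|\quad\text{for all }l.\tag{4}$$
In particular, we can choose $S(0)$ with $\operatorname{dist}(b_l(0),\mathbb RS(0)e_n)\ge\sigma$ for all $l$.

Let $h=\sigma^2/4$ and $\tau(t)=\int_0^t\max_j\|\dot b_j\|$. Let $t_k$ be the first time at which $\tau=kh$, with $t_k=\infty$ if there is none. These times have no finite accumulation point. We maintain the property
$$\operatorname{dist}\big(b_l(t_k),\mathbb RS(t_k)e_n\big)\ge\sigma/2\quad\text{for all }l.\tag{5}$$

Suppose (5) holds at $t_k$. Write $e=S(t_k)e_n$, $\bar b_l=b_l(t_k)$ and $v_l=\bar b_l-(e^\top\bar b_l)e$, so that $\|v_l\|\ge\sigma/2$. Since $n\ge3$, the plane spanned by $S(t_k)e_1$ and $S(t_k)e_2$ is orthogonal to $e$. Choose $f$ in this plane satisfying (4). On $[t_k,t_{k+1}]$ set
$$S(t)=\exp\Big(\frac\pi2\Big[1-\chi\Big(\frac{\tau(t)-kh}h\Big)\Big](fe^\top-ef^\top)\Big)S(t_k).$$
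Then $S(t)e_n$ turns from $e$ to $f$ inside $\operatorname{span}\{e,f\}$. The distance from $\bar b_l$ to this span is $\operatorname{dist}(v_l,\mathbb Rf)\ge\sigma^2/2$. Since $\|b_l(t)-\bar b_l\|\le h$ on the interval, the first claim holds there. Moreover,
$$\operatorname{dist}(\bar b_l,\mathbb Rf)^2=(e^\top\bar b_l)^2+\operatorname{dist}(v_l,\mathbb Rf)^2\ge\sigma^2.$$
As $\sigma-h\ge\sigma/2$, property (5) holds at $t_{k+1}$. The speed bound follows from $|\chi'|\le4$. Finally, $\dot S$ vanishes at every $t_k$, so $S$ is $C^1$. ∎

Fix the constants
$$\varepsilon=\frac{\delta}{32N^4},\qquad\lambda=\frac\delta5,\qquad L=8\Big(N+\frac2\delta\Big),\qquad\varrho=2\arctan\frac1{2L}.$$
A *normalization* is a jointly $C^1$ family of smooth diffeomorphisms $F_t$ from $\mathcal M(t)$ onto a fixed subset of $\mathbb S^n$, with the following property. On the ball $\mathbf d(x,x_d(t))\le\varrho$, the map $F_t$ coincides with a rotation taking $x_d(t)$ to $e_{n+1}$.

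**Lemma 3.** *If $n\ge3$ or $N\le2$, there is a tame causal normalization.*

**Proof.** *Step 1: choice of an axis.* Let $b_{ij}=(c_i-c_j)/\|c_i-c_j\|$ for $i<j$. By Lemma 1, $\|c_i-c_j\|\ge\delta$ and $\|\dot b_{ij}\|\le K\nu$. Choose $S(t)\in\mathrm{SO}(n)$ as follows.

- If $N=1$, take $S=I_n$.
- If $n=N=2$, take the rotation with $Se_1=b_{01}$.
- Otherwise apply Lemma 2 to the $b_{ij}$. Here $\sigma\ge1/(P+1)\ge N^{-2}$.

In every case $\|\dot S\|\le K\nu$ and $\operatorname{dist}(b_{ij},\mathbb RSe_n)\ge1/(4N^4)$.

Put $\hat R=R\operatorname{diag}(S,1)$, and use the coordinates $z=\psi(\hat R^\top x)=S^\top\psi_t(x)$, split as $z=(z',z'')\in\mathbb R^{n-1}\times\mathbb R$. The obstacles become the balls $B(p_i,r_i)$ with $p_i=S^\top c_i$, and
$$\|p_i'-p_j'\|\ge8\varepsilon\quad(i\ne j),\qquad\|\dot p_i\|\le K\nu.\tag{6}$$

*Step 2: shrinking.* The shells $r_i\le s\le r_i+\lambda$, where $s=\|z-p_i\|$, are disjoint by Lemma 1. On the $i$-th shell define
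$$G_t(z)=p_i+\rho_i(s)\frac{z-p_i}s,\qquad\rho_i(s)=s-(r_i-\varepsilon)\chi\Big(\frac{s-r_i}\lambda\Big).$$
On the rest of the free space let $G_t$ be the identity. The function $\rho_i$ increases from $\varepsilon$ to $r_i+\lambda$. The singular values of $DG_t$ on the shell are $\rho_i'\in[1,1+4r_i/\lambda]$ and $\rho_i/s\in[\varepsilon/(r_i+\lambda),1]$. Thus $G_t$ is a diffeomorphism from the complement of $\bigcup_iB(p_i,r_i)$ onto the complement of $\bigcup_iB(p_i,\varepsilon)$.

*Step 3: vertical shear.* Define
$$V_t(z)=\big(z',\ z''+\chi(|z''|/L)\,\alpha(z')\big),\qquad\alpha(z')=\sum_i(i-p_i'')\,\chi\Big(\frac{\|z'-p_i'\|}{2\varepsilon}\Big).$$
By (6), the terms of $\alpha$ have disjoint supports. Hence $|\alpha|\le L/8$ and $\|\nabla\alpha\|\le K$. The last component of $V_t$ has $z''$-derivative in $[1/2,3/2]$, so $V_t$ is a diffeomorphism of $\mathbb R^n$. On $B(p_i,\varepsilon)$ it is the translation that sends $p_i$ to $(p_i',i)$.

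*Step 4: horizontal shear.* Define
$$W_t(z)=\big(z'-\chi(\|z'\|/L)\,\beta(z''),\ z''\big),\qquad\beta(z'')=\sum_ip_i'\,\chi(2|z''-i|).$$
At most one term of $\beta$ is nonzero at any point, so $\|\beta\|\le2/\delta\le L/8$ and $\|\beta'\|\le K$. On each hyperplane $z''=\text{const}$, the map $W_t$ is the identity plus a $1/2$-Lipschitz map. It is therefore a diffeomorphism of $\mathbb R^n$. On $B((p_i',i),\varepsilon)$ it is the translation that sends $(p_i',i)$ to $ie_n$.

*Step 5: assembly.* The Jacobians of $V_t$ and $W_t$ are block triangular. Their diagonal blocks have singular values in $[1/2,3/2]$, and their off-diagonal blocks have norm at most $K$. The maps $G_t,V_t,W_t$ depend on time only through $p_i$ and $r_i$, so their time derivatives are at most $K\nu$. Thus $U_t=W_t\circ V_t\circ G_t$ is tame. It maps the free space onto the fixed set $\mathbb R^n\setminus\bigcup_iB(ie_n,\varepsilon)$, and it is the identity on a neighborhood of $\{\|z\|\ge2L\}$. Set
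$$F_t(x)=\psi^{-1}\big(U_t(\psi(\hat R(t)^\top x))\big),\qquad F_t(x_d(t))=e_{n+1}.\tag{7}$$
On the ball $\mathbf d(x,x_d)\le\varrho$ we have $F_t=\hat R^\top$. Outside it, $\psi$ and $\psi^{-1}$ are used only where $\|z\|\le2L$, and there their derivatives are at most $K$. Hence $F_t$ is a tame normalization. ∎

In the remaining case we use the classical construction, which drags the coordinates along with the obstacles.

**Lemma 4.** *For every $n\ge2$ and $N$, there is a causal normalization with*
$$\|DF_t\|,\ \|DF_t^{-1}\|\le Ke^{K\Lambda(t)},\qquad\|\partial_tF_t^{-1}\|\le K\nu(t).$$

**Proof.** With $s_i=\|y-c_i\|$, consider the vector field
$$w_t(y)=\sum_i\chi\Big(\frac{s_i-r_i}\lambda\Big)\Big(1-\chi\Big(\frac{s_i}{r_i}\Big)\Big)\Big(\dot c_i+\dot r_i\frac{y-c_i}{s_i}\Big).\tag{8}$$
It is smooth in $y$, vanishes for $\|y\|\ge3/\delta$, and satisfies $\|w_t\|+\|Dw_t\|\le K\nu$. For each unit vector $\omega$, the curve $c_i(t)+r_i(t)\omega$ is an integral curve. The flow $\varphi_t$ therefore maps the exterior of the balls at time $0$ onto their exterior at time $t$. Grönwall's inequality gives $\|D\varphi_t^{\pm1}\|\le e^{K\Lambda(t)}$, and $\|\partial_t\varphi_t\|\le K\nu$. Now use (7) with $U_t=\varphi_t^{-1}$ and $\hat R=R$. ∎

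We next state the static problem to which Problem 1 is reduced. Let $\tilde{\mathcal M}$ be a Euclidean sphere world and let $\xi_d$ be an interior point.

**Problem 2.** Find $\tilde\kappa:\tilde{\mathcal M}\to\mathbb R^n$ such that the solutions of $\dot\xi=\tilde\kappa(\xi)$ from $\tilde{\mathcal M}$ exist, are forward complete and remain in $\tilde{\mathcal M}$, and $\xi_d$ is asymptotically (or exponentially) stable. Its region of attraction is denoted by $\tilde{\mathcal R}$.

A *transfer* is a jointly $C^1$ family of smooth diffeomorphisms $\Gamma_t:\tilde{\mathcal M}\to\mathcal M(t)$ with $\Gamma_t(\xi_d)=x_d(t)$. It assigns to each $\tilde\kappa$ the law
$$u=\Pi(x)^+\big[\partial_t\Gamma_t(\xi)+D\Gamma_t(\xi)\tilde\kappa(\xi)\big],\qquad\xi=\Gamma_t^{-1}(x).\tag{9}$$

**Theorem 1.** *Let Assumption 1 hold, and let $\tilde{\mathcal M}=\psi(\mathcal M(0))$ and $\xi_d=\psi(x_d(0))$. There are a causal transfer with $\Gamma_0=\psi^{-1}$ and a constant $K\le(cN/\delta)^c$, with $c$ absolute, such that the following hold for every solution $\tilde\kappa$ of Problem 2.*

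*(a) The law (9) solves Problem 1. The closed-loop solutions are exactly the curves $x(t)=\Gamma_t(\xi(t))$ with $\dot\xi=\tilde\kappa(\xi)$, and*
$$K^{-1}\|\xi(t)-\xi_d\|\le\mathbf d(x(t),x_d(t))\le K\|\xi(t)-\xi_d\|.\tag{10}$$
*Exponential rates are preserved. The region of attraction at time $t_0$ is $\Gamma_{t_0}(\tilde{\mathcal R})$, which equals $\psi^{-1}(\tilde{\mathcal R})$ for $t_0=0$.*

*(b) If $n\ge3$ or $N\le2$, the transfer is uniform with constant $K$. For all $t$ and all $x\in\mathcal M(t)$,*
$$\|u\|\le\bar\pi K\big(\nu(t)+\|\tilde\kappa(\xi)\|\big).\tag{11}$$

*(c) If $n=2$ and $N\ge3$, then $\|u\|\le\bar\pi K\big(\nu(t)+e^{K\Lambda(t)}\|\tilde\kappa(\xi)\|\big)$, and (11) holds wherever $\mathbf d(x,x_d(t))\le\varrho$. In particular, if $\nu$ and $\tilde\kappa$ are bounded, the input is bounded along each solution that converges to the target.*

*(d) If $q$ is constant, (9) is the law $u=(\nabla\psi(x)\Pi(x))^+\tilde\kappa(\psi(x))$ of Berkane and Dimarogonas (2021, Theorem 1).*

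**Proof.** Take $F_t$ from Lemma 3 if $n\ge3$ or $N\le2$, and from Lemma 4 otherwise. Define
$$\Gamma_t=F_t^{-1}\circ F_0\circ\psi^{-1}.\tag{12}$$
This is a causal transfer with $\Gamma_0=\psi^{-1}$.

(a) The bracket in (9) is tangent to $\mathbb S^n$ at $x$, and $\Pi\Pi^+$ is the identity on the tangent space. The closed loop is therefore $\dot x=\partial_t\Gamma_t(\xi)+D\Gamma_t(\xi)\tilde\kappa(\xi)$. For any absolutely continuous curve $x(t)=\Gamma_t(\xi(t))$, the chain rule gives $\dot x=\partial_t\Gamma_t(\xi)+D\Gamma_t(\xi)\dot\xi$. Since $D\Gamma_t$ is injective, $x$ solves the closed loop exactly when $\dot\xi=\tilde\kappa(\xi)$. Completeness and safety follow.

To prove (10), put $x^0=\psi^{-1}(\xi)$. The bijection $F_t^{-1}\circ F_0$ sends $x^0$ to $x$. It also restricts to a rotation from the $\varrho$-ball about $x_d(0)$ onto the $\varrho$-ball about $x_d(t)$. So $\mathbf d(x^0,x_d(0))$ and $\mathbf d(x,x_d(t))$ are either equal or both in $[\varrho,\pi]$, and $\varrho\ge1/(2L)$.

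On $\mathcal M(0)$, each factor in the denominator of (2) lies in $[\delta^2/5,2]$. Hence $\mathbf d(x^0,x_d(0))$ and $\|\xi-\xi_d\|$ agree up to a factor $K$. This proves (10). The $\xi$-system is autonomous and $K$ does not depend on time, so the claims on stability and attraction follow.

(b) The constant family $\psi^{-1}$ is tame on $\tilde{\mathcal M}\subseteq\{\|\xi\|\le2/\delta\}$. Thus (12) is tame by Lemma 3, and (11) follows from (9).

(c) The first bound follows from Lemma 4. Where $\mathbf d(x,x_d(t))\le\varrho$, the map $\Gamma_t$ is $\psi^{-1}$ followed by a rotation, so $\|D\Gamma_t\|\le2$. A converging solution remains in this ball after a finite time.

(d) For constant $q$ we have $F_t=F_0$, so $\Gamma_t=\psi^{-1}$. Both laws then give the solution of least norm of $\Pi(x)u=D\psi^{-1}(\xi)\tilde\kappa(\xi)$. ∎

In case (b) the memory of the controller is finite-dimensional. Apart from the initial data, it consists of $R$, $S(t_k)$, the vector $f$ and a timer. None of these depends on $x$ or on $\tilde\kappa$.

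**Corollary 1.** *Let Assumption 1 hold with $\nu$ bounded, and let $n\ge3$ or $N\le2$. Let $\phi$ be a navigation function of Koditschek and Rimon (1990) on $\tilde{\mathcal M}$ with minimum at $\xi_d$, tuned for $q(0)$ only. For every $\gamma>0$, the law (9) with $\tilde\kappa=-\gamma\nabla\phi$ is bounded and safe, and it tracks $x_d$ from almost every initial state. If $N=1$, the choice $\tilde\kappa=-\gamma(\xi-\xi_d)$ gives exponential tracking from every safe initial state.*

**Proof.** The first controller solves Problem 2 with a region of attraction of full measure (Koditschek and Rimon, 1990). The second solves it globally and exponentially, because $\tilde{\mathcal M}$ is then a ball. Both are bounded, and $\Gamma_{t_0}$ preserves null sets. Apply Theorem 1. ∎

We now decide which motions admit a uniform transfer in the case left out of (b). Let $n=2$ and $N\ge3$, and identify $\mathbb R^2$ with $\mathbb C$. Put
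$$\zeta_i=\frac{c_i-c_0}{c_1-c_0},\qquad\zeta=(\zeta_2,\dots,\zeta_{N-1}).$$
Then $\zeta(t)$ lies in the space $Z$ of $(N-2)$-tuples of distinct points of $\mathbb C\setminus\{0,1\}$. The universal cover $\hat Z$ of $Z$ is contractible (Fadell and Neuwirth, 1962). It is the Teichmüller space of a punctured sphere, and the criterion below is modeled on that theory.

We say that the motion has *bounded braiding* if a lift $\hat\zeta(t)$ of $\zeta(t)$ stays in a compact subset of $\hat Z$. This holds, for instance, if $\zeta(t)$ stays in a closed ball of $Z$.

**Theorem 2.** *Let $n=2$, $N\ge3$, and let Assumption 1 hold. A uniform transfer from some Euclidean sphere world exists if and only if the motion has bounded braiding. In that case there is a causal uniform transfer satisfying Theorem 1(a) and (11), with a constant that depends on the motion.*

**Proof.** *Sufficiency.* Let $\mathcal Y$ be the set of tuples $(\hat\zeta,p_0,\ell,r_0,\dots,r_{N-1})$ with $\hat\zeta\in\hat Z$, $p_0\in\mathbb C$, $\ell>0$, $r_i>0$, and
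$$r_i+r_j<\ell|\zeta_i-\zeta_j|\quad(i\ne j),$$
where $\zeta_0=0$ and $\zeta_1=1$. Each tuple describes disjoint closed discs with centers $p_0+\ell\zeta_i$ and radii $r_i$. The set $\mathcal Y$ is open and has nonempty convex fibers over $\hat Z$. It therefore deformation retracts onto a section and is contractible.

Fix a smooth contraction of $\mathcal Y$. It joins a base point to each $\eta\in\mathcal Y$ by a path that depends smoothly on $\eta$. Integrate (8) along this path, taking for $\lambda$ a smooth positive function on $\mathcal Y$ smaller than half of every gap between the discs. We obtain a compactly supported diffeomorphism $\varphi_\eta$ from the exterior of the base discs onto the exterior of the discs of $\eta$, depending smoothly on $\eta$.

Let $S(t)$ be the rotation that takes $e_1$ to the direction of $c_1-c_0$. The discs $B(S^\top c_i,r_i)$, together with $\hat\zeta(t)$, define a causal curve $\eta(t)\in\mathcal Y$. By Lemma 1 and bounded braiding, this curve stays in a compact set and has speed at most a constant times $\nu$. On that compact set, the maps $\varphi_\eta^{\pm1}$ are the identity outside a common ball and have bounded first derivatives in all variables. Formulas (7) and (12), with $U_t=\varphi_{\eta(t)}^{-1}$, now give a uniform transfer. The proof of Theorem 1(a) and (b) applies with other values of $K$ and $\varrho$.

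*Necessity.* Let $\Gamma$ be uniform, and put $f_t=\psi_t\circ\Gamma_t\circ\Gamma_0^{-1}\circ\psi_0^{-1}$, with $f_t(\infty)=\infty$. By continuity in $t$, the map $f_t$ sends $\partial B(c_i(0),r_i(0))$ onto $\partial B(c_i(t),r_i(t))$. Extend it over each disc by
$$c_i(0)+s\,(y-c_i(0))\longmapsto c_i(t)+s\,(f_t(y)-c_i(t)),$$
where $y$ is on the boundary circle and $s\in[0,1]$. By Lemma 1 and uniformity, the extended maps are homeomorphisms of the Riemann sphere, bi-Lipschitz with a constant independent of $t$.

Let $A_t(y)=(y-c_0(t))/(c_1(t)-c_0(t))$. These maps stay in a compact set of Möbius transformations. Let $\mathcal H$ be the group of orientation-preserving homeomorphisms of the Riemann sphere that fix $0,1,\infty$, with the uniform topology. Then $g_t=A_t\circ f_t\circ A_0^{-1}$ is a continuous curve in $\mathcal H$ with $g_t(\zeta_i(0))=\zeta_i(t)$. By the Arzelà–Ascoli theorem, it has compact closure in $\mathcal H$.

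The orientation-preserving homeomorphisms of $\mathbb S^2$ deformation retract onto $\mathrm{SO}(3)$ (Kneser, 1926). Composing a homeomorphism with the Möbius map that restores $0,1,\infty$ is a retraction onto $\mathcal H$, and this retraction is constant on $\mathrm{SO}(3)$. Hence $\mathcal H$ is contractible. The evaluation map $g\mapsto(g(\zeta_i(0)))_{i\ge2}$ therefore lifts to a continuous map $E:\mathcal H\to\hat Z$. The curve $E(g_t)$ is a lift of $\zeta(t)$ and stays in a compact set. ∎

The static reduction uses no memory, and this feature cannot be kept in general. Fix $x_d$, and let $\mathcal Q_\delta$ be the set of configurations with this target that satisfy the inequalities of Assumption 1. A *memoryless transfer* is a family of diffeomorphisms $\Gamma_q:\tilde{\mathcal M}\to\mathcal M(q)$, $q\in\mathcal Q_\delta$, jointly continuous in $(q,\xi)$, with $\Gamma_q(\xi_d)=x_d$. The following result is the counterpart for cones of known facts about configurations of points (Massey, 1992; Fadell and Husseini, 2001).

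**Proposition 1.** *Fix $n\ge2$ and $N$. For all sufficiently small $\delta$, a memoryless transfer exists if and only if $N=1$, or $N=2$ and $n\in\{2,4,8\}$.*

**Proof.** The target is fixed, so $R$ is constant. If $N=1$, the map (7) depends only on $q$. If $N=2$ and $n\in\{2,4,8\}$, let $S$ be left multiplication by $b_{01}$ in the complex numbers, quaternions or octonions, with unit $e_1$. Then $Se_n\perp b_{01}$, and again (7) depends only on $q$. In both cases, (12) with a fixed reference configuration is a memoryless transfer.

Conversely, let $N\ge2$. For $w\in\mathbb S^{n-1}$, let $q(w)$ be the configuration whose images under $\psi_0$ are the balls of radius $1/10$ centered at
$$0,\quad w,\quad 3e_1,\quad 4e_1,\ \dots$$
All $q(w)$ belong to $\mathcal Q_\delta$ when $\delta$ is small. Given a memoryless transfer, define
$$\mu(w,\xi)=\frac{\psi_0(\Gamma_{q(w)}(\xi))}{\|\psi_0(\Gamma_{q(w)}(\xi))\|},\qquad\xi\in\tilde{\mathcal M}\setminus\{\xi_d\}.$$
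Since $\mathbb S^{n-1}$ is connected, the boundary sphere $\partial_i$ of $\tilde{\mathcal M}$ that is sent to the boundary of the $i$-th ball does not depend on $w$. Since $\tilde{\mathcal M}\setminus\{\xi_d\}$ is path connected, the degree of $\mu(\cdot,\xi)$ does not depend on $\xi$.

For $\xi\in\partial_1$, the map $\mu(\cdot,\xi)$ is homotopic to the identity, so this degree is $1$. If $N\ge3$, it is null-homotopic for $\xi\in\partial_2$, a contradiction. If $N=2$, each $\mu(w,\cdot)$ restricts to a homeomorphism $\partial_0\to\mathbb S^{n-1}$. This gives a map $\mathbb S^{n-1}\times\mathbb S^{n-1}\to\mathbb S^{n-1}$ of bidegree $(1,\pm1)$. Such a map exists only for $n-1\in\{1,3,7\}$ (Adams, 1960). ∎

**Remark 1.** The transfer does not depend on the controller. It therefore applies unchanged to dynamic or hybrid Euclidean laws, such as that of Berkane et al. (2021). In case (b) of Theorem 1, a tangent disturbance $d$ added to (1) enters the $\xi$-system as $D\Gamma_t^{-1}d$, of norm at most $K\|d\|$. Robustness margins are thus preserved up to a factor $K$, uniformly in time.

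## 4 Example

Consider the spherical pendulum $\dot x=x\times u$ on $\mathbb S^2$, for which $\bar\pi=1$. With at most two cones, Theorem 1(b) applies to every motion that satisfies Assumption 1. With three cones, arbitrarily slow motions can rule out an a priori input bound for every transfer. The construction below adapts the stirring protocols of Boyland et al. (2000).

**Proposition 2.** *Let $n=2$, $N\ge3$ and $T>0$. There is a smooth $T$-periodic motion satisfying Assumption 1, with $\delta$ independent of $T$ and $\nu=O(1/T)$, in which the target and all cones but one are fixed. For every transfer $\Gamma$, causal or not, from any Euclidean sphere world, the following hold.*

*(i) There is $c_\Gamma>0$ such that $\max_\xi\|D\Gamma_{kT}(\xi)\|\ge c_\Gamma9^k$ for all integers $k\ge0$.*

*(ii) There is a smooth vector field $Y$ with the following property. For every smooth solution $\tilde\kappa$ of Problem 2, all the laws $\tilde\kappa+sY$, $s\in\mathbb R$, solve Problem 2. For all but at most one $s$, the corresponding input (9) is unbounded on $\{(t,x):x\in\mathcal M(t)\}$.*

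**Proof.** We work in the coordinates $\psi_0$, in which the target is at infinity. Place discs of radius $1/10$ at $-e_1$, $0$ and $e_1$, and place any further discs at $4e_2,5e_2,\dots$. Let $X=\mathbb R^2\setminus\{-e_1,0,e_1\}$, and let $C^\pm$ be the circles of radius $3/2$ about $\pm e_1$.

For $s\in[0,1]$, let $g_s^\pm$ rotate each circle of radius $\rho$ about $\pm e_1$ through the angle $4\pi s\,\chi(\rho-3/4)$. This map is a rigid rotation for $\rho\le5/4$ and the identity for $\rho\ge7/4$. On $X$, the map $g_1^\pm$ is the square of a Dehn twist about $C^\pm$, or the inverse of that square.

In each period, run $g^-_s$ and then $g^+_s$, with a smooth time profile that is flat at the ends. This gives an isotopy $g_t$ with $g_0=\mathrm{id}$ and $g_{kT}=g^k$, where $g=g_1^+\circ g_1^-$. Let the obstacles be the images of the initial discs under $g_t$. Only the middle disc moves, and the margins are uniform by compactness.

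Let $\iota$ denote the geometric intersection number of simple closed curves in $X$. The circles $C^+$ and $C^-$ cross twice, and each of the four complementary regions contains a puncture, counting $\infty$. By the bigon criterion, $\iota(C^+,C^-)=2$. For the Dehn twist $T_a$ about a curve $a$ and any integer $j$,
$$\big|\iota(T_a^jb,c)-|j|\,\iota(a,b)\,\iota(a,c)\big|\le\iota(b,c)$$
(Farb and Margalit, 2012, Proposition 3.4). Write $m^\pm(b)=\iota(b,C^\pm)$. It follows that
$$m^\pm(g_1^\pm b)=m^\pm(b),\qquad m^\mp(g_1^\pm b)\ge4m^\pm(b)-m^\mp(b).$$
If $m^-(b)\ge m^+(b)$, these relations give $m^-(gb)\ge3m^+(gb)\ge9m^-(b)$. Starting from $b=C^+$, we obtain $m^-(g^kC^+)\ge2\cdot9^k$.

Now put $f_t=\psi_0\circ\Gamma_t\circ\Gamma_0^{-1}\circ\psi_0^{-1}$. The maps $g_t^{-1}\circ f_t$ send the initial free region of the plane into itself. They are continuous in $t$ and equal the identity at $t=0$. Hence the simple closed curve $f_{kT}(C^+)$ is homotopic to $g^kC^+$ in $X$.

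This curve therefore meets almost every circle $\|y+e_1\|=\rho$, $\rho\in[5/4,7/4]$, at least $2\cdot9^k$ times. Integrating in $\rho$ shows that its Euclidean length inside this annulus is at least $9^k$. The conformal factor of $\psi^{-1}$ exceeds $1/5$ on the annulus. Thus the fixed smooth curve $\mathcal C=\Gamma_0^{-1}(\psi_0^{-1}(C^+))$ satisfies
$$\operatorname{length}\Gamma_{kT}(\mathcal C)\ge9^k/5.\tag{13}$$
This proves (i).

For (ii), let $Y$ be a smooth field, compactly supported in the interior of $\tilde{\mathcal M}\setminus\{\xi_d\}$, that equals the unit tangent along $\mathcal C$. Adding $sY$ changes $\tilde\kappa$ neither near the boundary nor near $\xi_d$. So $\tilde\kappa+sY$ still solves Problem 2. The closed-loop velocities for two values $s\ne s'$ differ by $(s-s')D\Gamma_tY$, which is unbounded by (13). Since $\Pi$ is bounded, the two inputs cannot both be bounded. ∎

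Here $\Lambda(kT)=k\Lambda(T)$. The exponential growth in $\Lambda$ allowed by Theorem 1(c) is therefore unavoidable, and the condition "$n\ge3$ or $N\le2$" in Theorem 1(b) cannot be relaxed.

## References

Adams, J. F. (1960). On the non-existence of elements of Hopf invariant one. *Annals of Mathematics*, 72, 20–104.

Berkane, S., Bisoffi, A., and Dimarogonas, D. V. (2021). Obstacle avoidance via hybrid feedback. arXiv:2102.02883.

Berkane, S. and Dimarogonas, D. V. (2021). Constrained stabilization on the $n$-sphere. *Automatica*, 125. arXiv:1910.01498.

Boyland, P. L., Aref, H., and Stremler, M. A. (2000). Topological fluid mechanics of stirring. *Journal of Fluid Mechanics*, 403, 277–304.

Fadell, E. and Husseini, S. (2001). *Geometry and Topology of Configuration Spaces*. Springer.

Fadell, E. and Neuwirth, L. (1962). Configuration spaces. *Mathematica Scandinavica*, 10, 111–118.

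Farb, B. and Margalit, D. (2012). *A Primer on Mapping Class Groups*. Princeton University Press.

Farber, M., Grant, M., and Yuzvinsky, S. (2006). Topological complexity of collision free motion planning algorithms in the presence of multiple moving obstacles. arXiv:math/0609476.

Farber, M., Kurz, S., and Pillin, M. (2025). Autonomous motion in changing environment, fibrations and reaction mechanisms. arXiv:2511.11042.

Farber, M. and Weinberger, S. (2022). Parametrized motion planning and topological complexity. arXiv:2202.05801.

Hu, Q., Chi, B., and Akella, M. R. (2019). Reduced attitude control for boresight alignment with dynamic pointing constraints. *IEEE/ASME Transactions on Mechatronics*, 24(6), 2942–2952.

Kneser, H. (1926). Die Deformationssätze der einfach zusammenhängenden Flächen. *Mathematische Zeitschrift*, 25, 362–372.

Koditschek, D. E. and Rimon, E. (1990). Robot navigation functions on manifolds with boundary. *Advances in Applied Mathematics*, 11, 412–442.

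Loizou, S. G. (2017). The navigation transformation. *IEEE Transactions on Robotics*, 33(6), 1516–1523.

Massey, W. S. (1992). The homotopy type of certain configuration spaces. *Boletín de la Sociedad Matemática Mexicana*, 37, 355–365.

Narayanan, S. S. K. S., Moyalan, J., and Vaidya, U. (2024). Safe navigation in dynamic environments using density functions. arXiv:2411.12206.

Rimon, E. and Koditschek, D. E. (1992). Exact robot navigation using artificial potential functions. *IEEE Transactions on Robotics and Automation*, 8(5), 501–518.

Rosay, J.-P. and Rudin, W. (1988). Holomorphic maps from $\mathbb C^n$ to $\mathbb C^n$. *Transactions of the American Mathematical Society*, 310, 47–86.

Santos, P., Reis, J., Oliveira, P., and Silvestre, C. (2026). Geometric reduced-attitude tracking under a time-varying conic constraint via smooth reference-shaping. *IEEE Control Systems Letters*. arXiv:2607.00793.

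Sawant, M. and Tayebi, A. (2025). Constrained stabilization on the $n$-sphere with conic and star-shaped constraints. arXiv:2509.02487.

Sawant, M. and Tayebi, A. (2026). Dynamic constrained stabilization on the $n$-sphere. arXiv:2603.27382.
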